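\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Rad}{Rad}

\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title{On the Dimension of the Solution Space of\\ Palindromic Inverse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

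\begin{document}
\maketitle

\begin{abstract}
This paper studies the $\star$-(anti)-palindromic systems that share all eigenpairs with a given complex system $Q(\lambda)$ of order $n$ with nonsingular leading coefficient. They form a linear space, which is complex if $\star$ is the transpose and real if $\star$ is the conjugate transpose. We show that if its dimension exceeds $\lceil n^2/3\rceil+1$, then the coefficient matrices of $Q(\lambda)$ can be jointly block diagonalized by a congruence, whatever the degree and the Jordan structure. For the conjugate transpose, this threshold is exact when $n=3\cdot2^j$, $j\ge1$, and the degree is at least $j+1$, and for quadratic systems of even order it cannot be lowered below $n^2/4+n/2$. The proof rests on the bound $\lceil n^2/3\rceil$ for the dimension of the commutant of a set of complex $n\times n$ matrices that is indecomposable under similarity, which is attained when $n$ is a power of two. For quadratic systems whose eigenvalues have geometric multiplicity one, we give counterexamples to an inequality of Cai and Qian, together with a corrected inequality and examples attaining it.
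\end{abstract}

\section{Introduction}\label{introduction}

Our subject is the $\star$-(anti)-palindromic system
\begin{equation}\label{pal}
Q(\lambda)=\sum_{j=0}^d\lambda^jC_j,\qquad C_j^{\star}=\epsilon C_{d-j},
\end{equation}
where $d\ge1$, $C_j\in\CC^{n\times n}$, $\epsilon=\pm1$, and $\star$ is either the transpose $\top$ or the conjugate transpose $*$. The system is palindromic if $\epsilon=1$ and anti-palindromic if $\epsilon=-1$. We call $n$ its order and $d$ its degree, and we call it {\em regular} if $C_d$ is nonsingular. Such systems, and the pairing $(\lambda,1/\lambda^\star)$ of their eigenvalues, are familiar from vibration analysis \cite{MMMM}. We write
\[
\FF=\CC,\ \kappa=1\quad\mbox{if }\star=\top,\qquad\qquad
\FF=\mathbb{R},\ \kappa=2\quad\mbox{if }\star=*.
\]

The inverse eigenvalue problem (IEP) with entire eigenpairs given asks for all systems of the form \eqref{pal} that have the eigenvalues, eigenvectors and Jordan chains of a regular $Q(\lambda)$. Its solutions form a linear space over $\FF$, whose dimension we denote by $\delta(Q)$. A solution other than a multiple of $Q(\lambda)$ arises whenever
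\begin{equation}\label{jbd}
K^\star Q(\lambda)K=\diag(Q_1(\lambda),\dots,Q_t(\lambda))
\end{equation}
with $K$ nonsingular and $t\ge2$, since the blocks can be scaled independently. Let $t(Q)$ be the largest possible $t$ in \eqref{jbd}, and call $Q(\lambda)$ {\em indecomposable} if $t(Q)=1$. Then $t(Q)\le\delta(Q)$. The question is how far the converse holds, that is, how many independent solutions force a block structure.

This link between non-uniqueness and joint block diagonalization was found by Cai and Xu \cite{CaiXu} for symmetric quadratic systems, and was carried to self-adjoint systems of higher degree in \cite{CaiShiXu}. Cai and Qian \cite{CaiQian} treated quadratic palindromic systems by means of a spectral decomposition; see \cite{ZWM} for later work on that decomposition. Their Theorem~3.3 asserts that
\begin{equation}\label{cq}
\tfrac12\,\delta(Q)\le t(Q)\le\delta(Q)
\end{equation}
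when $d=2$ and every eigenvalue has geometric multiplicity one, and they announce an extension to higher degree. Cai and Liu \cite{CaiLiu} and Fang, Huang and Huang \cite{FHH} describe the joint block diagonalizations of a set of matrices $H_j$ through the solutions $Y$ of $Y^\star H_j=H_jY$. Their criteria for the existence of a block structure are stated in terms of the eigenvalues of these solutions or of the idempotents among them.

In this paper we determine what the dimension alone can force. The left inequality in \eqref{cq} is true for simple eigenvalues, but it fails for defective ones: under the stated hypothesis an indecomposable quadratic system can have $\delta(Q)=n$. For a regular system with $r$ distinct eigenvalues, all of geometric multiplicity one, Theorem~\ref{thm:cyclic} gives instead
\[
\delta(Q)\le\kappa\,t(Q)+n-r/d,
\]
with equality for a large family of quadratic systems. Our main result, Theorem~\ref{thm:main}, needs no assumption on the multiplicities. It states that every regular indecomposable system satisfies
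\begin{equation}\label{main}
\delta(Q)\le\lceil n^2/3\rceil+\kappa-1 .
\end{equation}
For $\star=*$ equality is attained when $n=3\cdot2^j$, $j\ge1$ and $d\ge j+1$, and the bound is within $O(n)$ of the truth for all $n\ge2$ and $d\ge2\log_2n$. For $\star=*$, $d=2$ and even $n$, we construct indecomposable systems with $\delta(Q)=n^2/4+n/2$. We do not determine the best constant in front of $n^2$ for a fixed degree, or for $\star=\top$.

Behind \eqref{main} lies a question that involves no palindromic structure: how large can the commutant of an indecomposable set of matrices be? Such a commutant consists of the scalars plus a nilpotent algebra, so triangularization gives the classical bound $n(n-1)/2+1$. Schur's bound $\lfloor n^2/4\rfloor+1$ \cite{Schur} applies only if the commutant is commutative. Smal{\o} \cite{Smalo} bounds the Loewy length of an endomorphism ring, and Holtrup and Zuiddam \cite{HZ} study the dimension of the stabilizer of a matrix tuple through its rank profiles. We prove the bound $\lceil n^2/3\rceil$, which we have not found in the literature. The proof is an induction that passes through spaces of rectangular matrices.

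Section~\ref{prelim} translates the IEP into a problem on an algebra with involution. The bound on commutants is proved in section~\ref{comm} and applied to the IEP in section~\ref{iep}. Section~\ref{example} contains the counterexamples and the extremal systems, and section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

Throughout this section $Q(\lambda)$ is a regular system \eqref{pal}. Dimensions are complex unless another field is indicated. The material is essentially known, and we include the short proofs.

\subsection{The solution space}

Put $B_j=C_d^{-1}C_j$. The entire eigenpairs of $Q(\lambda)$ are recorded by a standard pair $(X,T)$. All standard pairs are similar \cite{GLR}, so we may take
\begin{equation}\label{companion}
X=[I\;0\;\cdots\;0],\qquad
T=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\-B_0&-B_1&\cdots&-B_{d-1}\end{bmatrix}.
\end{equation}
A {\em solution} of the IEP is a system $\widetilde Q(\lambda)=\sum_j\lambda^j\widetilde C_j$ of the form \eqref{pal}, regular or not, with $\sum_j\widetilde C_jXT^j=0$. Define
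\begin{align*}
\EE_Q&=\{Y\in\CC^{n\times n}\;|\;YB_j=B_jY\mbox{ for all }j\},\\
\YY_Q&=\{Y\in\CC^{n\times n}\;|\;Y^\star C_j=C_jY\mbox{ for all }j\},
\end{align*}
and let $\NN_Q$ be the radical (the largest nilpotent ideal) of the algebra $\EE_Q$.

\begin{Lemma}\label{lem:space}
The map $Y\mapsto Y^\sharp=C_d^{-1}Y^\star C_d$ is an involution of $\EE_Q$ whose fixed space is $\YY_Q$. The solutions of the IEP are the systems $Q(\lambda)Y$ with $Y\in\YY_Q$. Hence $\delta(Q)=\dim_\FF\YY_Q\le\dim\EE_Q$, with equality if $\star=*$.
\end{Lemma}

\begin{proof}
We have $Y\in\EE_Q$ if and only if there is a $Z$ with $C_jY=ZC_j$ for all $j$. Applying $\star$ turns these equations into $Y^\star C_j=C_jZ^\star$ for all $j$. Thus $Y^\sharp=Z^\star\in\EE_Q$ and $Y^{\sharp\sharp}=Y$, and the fixed space is $\YY_Q$. Clearly $\sharp$ reverses products. For $\star=*$ it is conjugate linear, so $\EE_Q=\YY_Q\oplus\imath\YY_Q$.

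Let $\widetilde Q$ be a solution and $Z=\widetilde C_dC_d^{-1}$. Then $\sum_{j<d}(\widetilde C_j-ZC_j)XT^j=0$. The matrices $XT^j$ with $j<d$ are the block rows of $I_{dn}$, so $\widetilde Q=ZQ$. Conversely, every $ZQ$ satisfies the equation of the IEP. It is of the form \eqref{pal} if and only if $ZC_j=C_jZ^\star$ for all $j$, that is, $Y=Z^\star\in\YY_Q$, and then $ZQ=QY$.
\end{proof}

The next lemma is the criterion of \cite[Theorem~2.4]{CaiLiu}; see also \cite{FHH}. Its proof applies to any set of matrices $C_j$.

\begin{Lemma}\label{lem:blocks}
The number $t(Q)$ is the maximum, over $Y\in\YY_Q$, of the number of distinct sets $\{\mu,\mu^\star\}$ with $\mu$ an eigenvalue of $Y$.
\end{Lemma}

\begin{proof}
If \eqref{jbd} holds, then $K\diag(c_1I,\dots,c_tI)K^{-1}\in\YY_Q$ for all $c_i\in\FF$. Conversely, write $Y\in\YY_Q$ as $K\diag(Y_1,\dots,Y_t)K^{-1}$, with one block for each set $\{\mu,\mu^\star\}$. The blocks $M_{ik}$ of $K^\star C_jK$ satisfy $Y_i^\star M_{ik}=M_{ik}Y_k$. For $i\ne k$ the spectra of $Y_i^\star$ and $Y_k$ are disjoint, so $M_{ik}=0$.
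\end{proof}

\begin{Remark}{\rm
In \cite{CaiQian}, where $d=2$ and $C_0=\epsilon A_1$, inequality \eqref{cq} is stated for the space
\[
\mathbb{S}_{(X,T)}=\{S\;|\;S^\star=-\epsilon S,\ TST^\star=S,\ XSX^\star=0\}.
\]
The two formulations agree. By Theorem~2.1 of \cite{CaiQian} and its proof, this space contains a nonsingular $S$ with $WSW^\star=\bsmat0&A_1^{-\star}\\-\epsilon A_1^{-1}&0\esmat$, where $W=\bsmat X\\-XT^{-1}\esmat$. If $RS\in\mathbb{S}_{(X,T)}$, then $R$ commutes with $T$ and preserves $\ker X$, which is the range of $SX^\star$. Hence $XR=YX$ for some $Y$, and $R=\diag(Y,Y)$ with $Y\in\EE_Q$. For every such $R$, the matrix $RS$ satisfies the last two conditions, and the formula for $WSW^\star$ shows that it satisfies the first exactly when $Y^\star A_1=A_1Y$. Therefore
\[
\mathbb{S}_{(X,T)}=\{\diag(Y,Y)S\;|\;Y\in\YY_Q\}.
\]
So $\dim_\FF\mathbb{S}_{(X,T)}=\delta(Q)$. The number ${\rm card}(\zeta_n^{\rm opt})$ of \cite{CaiQian} is the largest number of sets $\{\mu,\mu^\star\}$ in the spectrum of a nonsingular $R$ as above, and it equals $t(Q)$ by Lemma~\ref{lem:blocks}.
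}\end{Remark}

\subsection{The structure of $\EE_Q/\NN_Q$}

The radical is stable under $\sharp$, so $\sharp$ acts on $\EE_Q/\NN_Q$. A fixed element of this quotient lifts to $\YY_Q$, by taking $\frac12(Y+Y^\sharp)$ for any lift $Y$, and the lift has the same spectrum. If $\delta_0(Q)$ denotes the $\FF$-dimension of the fixed space in the quotient, then
\begin{equation}\label{split}
\delta(Q)\le\delta_0(Q)+\dim\NN_Q .
\end{equation}
The following is a standard fact about algebras with involution; compare \cite{QSS,Wilson}.

\begin{Lemma}\label{lem:quot}
If $Q(\lambda)$ is indecomposable, then $\EE_Q/\NN_Q$ is isomorphic to $\CC$, $\CC\times\CC$ or $\CC^{2\times2}$, it has no nonzero proper ideal stable under $\sharp$, and $\delta_0(Q)\le\kappa$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}, the quotient has no fixed idempotent except $0$ and $1$. It is a product of full matrix algebras, which $\sharp$ permutes, so these factors form a single orbit. This gives the assertion on ideals.

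If there are two factors, an idempotent $e$ of one of them gives the fixed idempotent $e+e^\sharp$. Hence both factors are $\CC$, and $\delta_0(Q)=\kappa$. If there is one factor $\CC^{m\times m}$, then $\sharp$ is the adjoint with respect to a nondegenerate form, which is Hermitian for $\star=*$ and symmetric or skew-symmetric for $\star=\top$. The orthogonal projection onto a nondegenerate subspace is a fixed idempotent. Hence $m=1$, or $m=2$ and the form is skew-symmetric. In both cases the fixed elements are the scalars in $\FF$.
\end{proof}

\section{Bounding the commutant}\label{comm}

Let $\cV$ and $\cW$ be complex vector spaces of dimensions $a\ge1$ and $b\ge1$, and let $\cH$ be a linear space of linear maps from $\cV$ to $\cW$. We call $(a,b)$ the {\em size} of $\cH$, and write $\ker\cH$ for the intersection of the kernels and $\cH\cV$ for the sum of the ranges. A {\em hyperplane} of $\cH$ is a subspace of codimension one. Define the algebra
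\[
\End(\cH)=\{(f,g)\;|\;f:\cV\to\cV,\ g:\cW\to\cW,\ gh=hf\mbox{ for all }h\in\cH\}.
\]
We call $\cH$ {\em indecomposable} if the only idempotents of $\End(\cH)$ are $0$ and $1$. In that case
\[
\End(\cH)=\CC1\oplus\Rad(\cH),
\]
where $\Rad(\cH)$ is a nilpotent ideal, which is strictly upper triangular in a suitable basis of any space on which it acts. Moreover,
\begin{equation}\label{concise}
\ker\cH=0,\qquad\cH\cV=\cW,
\end{equation}
since otherwise a projection onto $\ker\cH$ or along $\cH\cV$ gives a nontrivial idempotent. Under \eqref{concise}, each component of a pair $(f,g)\in\End(\cH)$ determines the other. Replacing every $h$ by its dual map exchanges $a$ and $b$, and preserves indecomposability and $\dim\Rad(\cH)$.

We will show that $\dim\Rad(\cH)<ab/3$. The argument depends on whether some hyperplane of $\cH$ has a large kernel.

\subsection{Case of small kernels}

\begin{Lemma}\label{lem:small}
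Let $\cH$ be indecomposable of size $(a,b)$, and let $\sigma$ be a real number with $0<\sigma\le b$. If $\dim\ker\cH'\le\sigma$ for every hyperplane $\cH'$ of $\cH$, then
\[
\dim\Rad(\cH)<\sigma b-\tfrac12\sigma^2+\tfrac12(a-2\sigma)^2 .
\]
\end{Lemma}

\begin{proof}
Choose a basis $v_1,\dots,v_a$ of $\cV$ in which $\Rad(\cH)$ is strictly upper triangular. For $0\le p\le a$, let $\cV_p$ be the span of $v_1,\dots,v_p$, and put
\[
\cW_p=\cH\cV_p,\qquad q_p=\dim\cW_p,\qquad
\cR_p=\{(f,g)\in\Rad(\cH)\;|\;f\cV_p=0\}.
\]
Then $\cR_0=\Rad(\cH)$, $\cR_a=0$ and $q_a=b$. For $p<a$, the subspace
\[
\cH_p=\{h\in\cH\;|\;hv_{p+1}\in\cW_p\}
\]
has codimension $w_p=q_{p+1}-q_p$ in $\cH$.

If $(f,g)\in\cR_p$, then $g\cW_p=0$, so $hfv_{p+1}=ghv_{p+1}=0$ for all $h\in\cH_p$. Thus $(f,g)\mapsto fv_{p+1}$ embeds $\cR_p/\cR_{p+1}$ in $\cV_p\cap\ker\cH_p$. Let $e_p$ be the dimension of the latter space. We claim that
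\begin{equation}\label{column}
e_p\le w_p\min\{q_p,\sigma\}+\max\{p-2\sigma,0\}.
\end{equation}
Since $\ker\cH=0$, any $w_p$ maps that span $\cH$ modulo $\cH_p$ embed $\cV_p\cap\ker\cH_p$ in the direct sum of $w_p$ copies of $\cW_p$. Hence $e_p\le w_pq_p$, which gives \eqref{column} if $w_p=0$ or $q_p\le\sigma$. Now let $q_p>\sigma$. If $w_p=1$, then $\cH_p$ is a hyperplane and $e_p\le\sigma$. If $w_p\ge2$, then the right side of \eqref{column} is at least $p$, while $e_p\le p$. This proves the claim.

Summing over $p$ and comparing with integrals, we obtain
\begin{align*}
\dim\Rad(\cH)&\le\sum_{q=0}^{b-1}\min\{q,\sigma\}+\sum_{p=0}^{a-1}\max\{p-2\sigma,0\}\\
&<\int_0^b\min\{q,\sigma\}\,dq+\int_0^a\max\{p-2\sigma,0\}\,dp .
\end{align*}
The first integral equals $\sigma b-\frac12\sigma^2$, and the second is at most $\frac12(a-2\sigma)^2$.
\end{proof}

\subsection{Case of a large kernel}

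In the spirit of the reduction algorithms for matrix problems \cite{Serg}, we now remove one map from $\cH$ and pass to smaller spaces. Let $\cH$ be indecomposable with $ab>1$, and write $\cH=\CC x\oplus\cH'$. Put
\[
\cK=\ker\cH',\qquad\cV'=\cV/\cK,\qquad\cW'=\cH'\cV,\qquad\cL=x^{-1}(\cW'),
\]
and
\begin{equation}\label{kl}
k=\dim\cK,\qquad\ell=b-\dim\cW',\qquad\alpha=a-k-\ell,\qquad\beta=b-k-\ell .
\end{equation}
By \eqref{concise}, $x$ is injective on $\cK$ and $x\cV+\cW'=\cW$. In particular $\dim\cL=a-\ell$.

Indecomposability forces $x\cK\subseteq\cW'$. Otherwise there are $v\in\cK$ and a functional $\psi$ on $\cW$ with $\psi(\cW')=0$ and $\psi(xv)=1$. The rank one maps $f(u)=\psi(xu)v$ and $g(w)=\psi(w)xv$ then form an idempotent of $\End(\cH)$, which is not $1$ because $ab>1$.

It follows that $\cH'\ne0$, so that $\cV'$ and $\cW'$ are nonzero, and that $x$ induces a map
\[
\xi:\ \cU:=\cL/\cK\ \longrightarrow\ \cZ:=\cW'/x\cK,\qquad\dim\cU=\alpha\ge0,\quad\dim\cZ=\beta\ge0 .
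\]
From now on we regard $\cH'$ as a space of maps from $\cV'$ to $\cW'$, where it satisfies \eqref{concise}. Every element of $\End(\cH)$ preserves $\cK$ and $\cW'$, which gives an algebra homomorphism $\pi:\End(\cH)\to\End(\cH')$.

\begin{Lemma}\label{lem:pi}
The kernel of $\pi$ has dimension at most $k\ell$. The range of $\pi$ consists of the pairs $(f',g')\in\End(\cH')$ with
\begin{equation}\label{lift}
f'\cU\subseteq\cU,\qquad g'(x\cK)\subseteq x\cK,\qquad\bar g'\xi=\xi f'|_{\cU},
\end{equation}
where $\bar g'$ is the map induced by $g'$ on $\cZ$. Furthermore,
\begin{equation}\label{crude}
\dim\Rad(\cH)<k\ell+\tfrac12(a-k)^2 .
\end{equation}
\end{Lemma}

\begin{proof}
If $\pi(f,g)=0$, then $g\cW'=0$ and $g\cW=gx\cV=xf\cV\subseteq x\cK$. So $g$, which determines $f$, is given by a map from $\cW/\cW'$ to $x\cK$. This bounds the kernel. An element of $\pi(\Rad(\cH))$ is determined by its first component, which is strictly upper triangular of order $a-k$, and \eqref{crude} follows.

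The conditions \eqref{lift} are necessary, because $gx=xf$. Conversely, suppose that they hold. For $v\in\cL$, every representative $u\in\cL$ of the coset $f'(v+\cK)$ satisfies $g'xv-xu\in x\cK$. Since $x$ is injective on $\cK$, exactly one representative has $xu=g'xv$, and we call it $fv$. This defines a linear map $f$ on $\cL$. Choose a complement $\cL_1$ of $\cL$ in $\cV$, and define $f$ on $\cL_1$ as any linear lift of $f'$. The map $x$ is injective on $\cL_1$ and $\cW=\cW'\oplus x\cL_1$, so we may put $g=g'$ on $\cW'$ and $gxv=xfv$ for $v\in\cL_1$. Then $gx=xf$ on all of $\cV$. For $h\in\cH'$ we have $gh=hf$, because $g'h=hf'$. Hence $(f,g)\in\End(\cH)$ and $\pi(f,g)=(f',g')$.
\end{proof}

The space $\cH'$ need not be indecomposable, since it does not record the conditions \eqref{lift}. The next lemma restores indecomposability, at a cost that depends only on $\alpha$ and $\beta$.

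\begin{Lemma}\label{lem:repair}
There is an indecomposable space $\widetilde\cH$ of size $(a-k,b-\ell)$ such that
\[
\dim\Rad(\cH)\le k\ell+\tfrac12\max\{\alpha,\beta\}^2+\dim\Rad(\widetilde\cH).
\]
\end{Lemma}

\begin{proof}
Passing to dual maps exchanges $(a,k,\alpha)$ with $(b,\ell,\beta)$, so we may assume $\alpha\le\beta$. Let $\cR=\pi(\Rad(\cH))$. Choose a basis $u_1,\dots,u_{a-k}$ of $\cV'$ whose first $\alpha$ vectors span $\cU$, and a basis $z_1,\dots,z_\beta$ of $\cZ$, such that $\cR$ is strictly upper triangular in both. Define maps $\nu_0$ and $\nu_{\alpha+1},\dots,\nu_\beta$ from $\cZ$ to $\cV'$ by
\[
\nu_0z_i=\begin{cases}u_i,&i\le\alpha,\\0,&i>\alpha,\end{cases}
\qquad\qquad
\nu_jz_i=\begin{cases}u_1,&i=j,\\0,&i\ne j.\end{cases}
\]
These maps have no common null vector, and the range of $\nu_0$ is $\cU$. Let $\rho:\cW'\to\cZ$ be the quotient map, and let $\mathcal{G}$ be the set of all maps
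\[
\nu\rho\quad\mbox{and}\quad\nu\xi\nu_0\rho,\qquad\nu\in\{\nu_0,\nu_{\alpha+1},\dots,\nu_\beta\},
\]
from $\cW'$ back to $\cV'$. Define $\widetilde\cH$ as the span of $\cH'$ and of all products $h\eta h'$ with $h,h'\in\cH'$ and $\eta\in\mathcal{G}$.

For $(f',g')\in\End(\cH')$ we have $g'(h\eta h')-(h\eta h')f'=h(f'\eta-\eta g')h'$. Since $\cH'$ satisfies \eqref{concise}, it follows that
\begin{equation}\label{tildeend}
\End(\widetilde\cH)=\{(f',g')\in\End(\cH')\;|\;f'\eta=\eta g'\mbox{ for all }\eta\in\mathcal{G}\}.
\end{equation}
Let $(f',g')$ belong to this algebra. Then $f'$ preserves the range $\cU$ of $\nu_0\rho$, and $g'$ preserves the common kernel $x\cK$ of the maps $\nu\rho$. Also $f'\nu=\nu\bar g'$, and so
\[
\nu(\bar g'\xi-\xi f')\nu_0\rho=f'(\nu\xi\nu_0\rho)-(\nu\xi\nu_0\rho)g'=0
\]
for each $\nu$. Thus \eqref{lift} holds. By Lemma~\ref{lem:pi}, $\End(\widetilde\cH)\subseteq\CC1\oplus\cR$, so $\widetilde\cH$ is indecomposable.

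Now let $(f',g')\in\cR$, and let $F$ and $G$ be the matrices of $f'|_\cU$ and $\bar g'$. Both are strictly upper triangular, so the condition
\[
G=\diag(F,0_{\beta-\alpha})
\]
defines a subspace of $\cR$ of codimension at most $\beta(\beta-1)/2$. On this subspace $f'\nu_0=\nu_0\bar g'$. For $j>\alpha$ we have $f'\nu_j=0=\nu_j\bar g'$, because $f'u_1=0$ and the $j$th row of $G$ vanishes. Together with \eqref{lift} and \eqref{tildeend}, this shows that the subspace lies in $\End(\widetilde\cH)$. Its elements are nilpotent, so it lies in $\Rad(\widetilde\cH)$. The assertion follows from $\dim\Rad(\cH)\le k\ell+\dim\cR$.
\end{proof}

\subsection{The general case}

\begin{Theorem}\label{thm:rect}
If $\cH$ is indecomposable of size $(a,b)$, then $\dim\Rad(\cH)<ab/3$.
\end{Theorem}

\begin{proof}
We use induction on $a+b$, and by duality we assume $a\ge b$. If $b=1$ or $a\ge3b/2$, then $\dim\Rad(\cH)\le b(b-1)/2<ab/3$. So let $2\le b\le a<3b/2$, and put $\sigma=a-2b/3$. Then $0<\sigma\le b$ and
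\begin{equation}\label{sigma}
\sigma b-\tfrac12\sigma^2+\tfrac12(a-2\sigma)^2=\tfrac13\sigma b+\tfrac29b^2=\tfrac13ab .
\end{equation}
By Lemma~\ref{lem:small} we may assume that some hyperplane $\cH'$ has $k>\sigma$, in the notation \eqref{kl}. Then $\ell\le a-k<2b/3$.

{\em Case $\ell\le b/3$.} The function $u\mapsto(a-u)\ell+\frac12u^2$ increases for $u\ge\ell$. Comparing its values at $u=a-k$ and $u=2b/3$, we get from \eqref{crude} and \eqref{sigma} that
\[
\dim\Rad(\cH)<k\ell+\tfrac12(a-k)^2\le\sigma\ell+\tfrac29b^2\le\tfrac13ab .
\]

{\em Case $\ell>b/3$.} Here $0\le\beta\le\alpha=a-k-\ell<b/3$, and therefore
\[
k>\sigma=(a-b)+b/3>(\alpha-\beta)+\alpha .
\]
Consequently $k(\alpha+\beta)\ge(2\alpha-\beta)(\alpha+\beta)=2\alpha^2+\beta(\alpha-\beta)\ge2\alpha^2$. Substituting $a=k+\ell+\alpha$ and $b=k+\ell+\beta$ gives
\begin{align*}
ab-(a-k)(b-\ell)-3k\ell&=(k-\ell)^2+\alpha\ell+\beta k\\
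&=\bigl(\ell-k+\tfrac12\alpha\bigr)^2+k(\alpha+\beta)-\tfrac14\alpha^2\ \ge\ \tfrac32\alpha^2 .
\end{align*}
Since $k>0$, the induction hypothesis applies to the space $\widetilde\cH$ of Lemma~\ref{lem:repair}. Hence
\[
\dim\Rad(\cH)<k\ell+\tfrac12\alpha^2+\tfrac13(a-k)(b-\ell)\le\tfrac13ab .\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:comm}
If a set of complex $n\times n$ matrices cannot be jointly block diagonalized, with at least two blocks, by a similarity, then its commutant has dimension at most $\lceil n^2/3\rceil$. The bound is attained when $n$ is a power of two.
\end{Theorem}

\begin{proof}
Let $\cH$ be the span of the set and $I_n$. Then $\End(\cH)$ consists of the pairs $(Y,Y)$ with $Y$ in the commutant, so $\cH$ is indecomposable. By Theorem~\ref{thm:rect}, $\dim\Rad(\cH)\le\lceil n^2/3\rceil-1$. The bound is trivially attained for $n=1$, and Example~2(b) below treats the other powers of two.
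\end{proof}

\section{Bounding the solution space}\label{iep}

We return to the IEP, first under the hypothesis of \cite[Theorem~3.3]{CaiQian} and then without it.

\subsection{Case of geometric multiplicity one}

\begin{Theorem}\label{thm:cyclic}
Let $Q(\lambda)$ be a regular system \eqref{pal} with $r$ distinct eigenvalues, each of geometric multiplicity one, and let $t=t(Q)$. Then $\delta(Q)\le n$ and
\begin{equation}\label{cyclic}
\delta(Q)\le\kappa t+n-r/d .
\end{equation}
For $d=2$, equality in \eqref{cyclic} is attained by a $\top$-palindromic system whenever $r$ is even and $2t\le r\le n$. It is attained by a $*$-(anti)-palindromic system whenever $n$ is even, $r$ is divisible by $4$ and $4t\le r\le n$.
\end{Theorem}

\begin{proof}
The matrix $T$ in \eqref{companion} is nonderogatory. Its commutant is therefore the commutative algebra $\CC[T]$ of dimension $dn$, whose radical has dimension $dn-r$. For $Y\in\EE_Q$, the matrix $I_d\otimes Y$ commutes with $T$, so $\EE_Q$ is commutative. The map
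\begin{equation}\label{embed}
(Y_0,\dots,Y_{d-1})\longmapsto\sum_{j=0}^{d-1}T^j(I_d\otimes Y_j)
\end{equation}
is injective, because the first block row of the sum is $[Y_0\;\cdots\;Y_{d-1}]$. It sends $d$-tuples from $\EE_Q$ into $\CC[T]$, and $d$-tuples from $\NN_Q$ into the radical of $\CC[T]$. Hence $\dim\EE_Q\le n$ and $\dim\NN_Q\le n-r/d$.

The quotient $\EE_Q/\NN_Q$ is a product of copies of $\CC$, which $\sharp$ permutes. Each orbit contributes at most $\kappa$ to $\delta_0(Q)$. The element that equals $j$ on the $j$th orbit lifts to $\YY_Q$, so there are at most $t$ orbits by Lemma~\ref{lem:blocks}. Now \eqref{cyclic} follows from \eqref{split}. The cases of equality are constructed in Example~1.
\end{proof}

We add two comments.
\begin{enumerate}
\item For simple eigenvalues $r=dn$, and \eqref{cyclic} recovers \eqref{cq}. The term $n-r/d$ accounts for the nilpotent elements of $\YY_Q$. These are lost in the proof of \cite[Theorem~3.3]{CaiQian} at the step where a matrix with a single eigenvalue is taken to be scalar.
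\item If all geometric multiplicities are at most $\gamma$, then $\CC^{dn}$ is generated under $T$ by $\gamma$ vectors, so the commutant of $T$ has dimension at most $\gamma dn$. The map \eqref{embed} then gives $\delta(Q)\le\gamma n$. By Example~3, the factor $\gamma$ cannot be reduced for indecomposable quadratic $*$-palindromic systems.
\end{enumerate}

\subsection{Case of arbitrary multiplicities}

\begin{Theorem}\label{thm:main}
Let $Q(\lambda)$ be a regular indecomposable system \eqref{pal}. Then
\[
\delta(Q)\le\lceil n^2/3\rceil\quad\mbox{if }\star=\top,\qquad\qquad
\delta(Q)\le\lceil n^2/3\rceil+1\quad\mbox{if }\star=* .
\]
For $\star=*$ and either $\epsilon$, equality is attained whenever $n=3\cdot2^j$, $j\ge1$ and $d\ge j+1$. For $\star=*$, either $\epsilon$, every $n\ge2$ and every $d\ge2\log_2n$, some regular indecomposable system has $\delta(Q)\ge n(n-4)/3$.
\end{Theorem}

\begin{proof}
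The matrices $B_j$ may be decomposable under similarity, so we first enlarge this set. Let $\cK\ne0$ be the common kernel of $\NN_Q$, and adjoin to the $B_j$ all matrices $v(C_dv')^\star$ with $v,v'\in\cK$. A matrix $Y\in\EE_Q$ commutes with these if and only if
\[
(Yv)(C_dv')^\star=v(C_dY^\sharp v')^\star\qquad\mbox{for all }v,v'\in\cK .
\]
This holds exactly when, for some scalar $c$, the matrix $Y$ acts on $\cK$ as $c$ and $Y^\sharp$ acts on $\cK$ as $c^\star$. So the commutant of the enlarged set is $\CC I\oplus\mathbb{I}$, where
\[
\mathbb{I}=\{Y\in\EE_Q\;|\;Y\cK=Y^\sharp\cK=0\}.
\]
Since $\cK$ is invariant under $\EE_Q$, the set $\mathbb{I}$ is a two-sided ideal. It is proper, stable under $\sharp$, and contains $\NN_Q$. By Lemma~\ref{lem:quot}, $\mathbb{I}=\NN_Q$.

The commutant $\CC I\oplus\NN_Q$ has no nontrivial idempotent, so Theorem~\ref{thm:comm} gives $\dim\NN_Q\le\lceil n^2/3\rceil-1$. The upper bounds now follow from \eqref{split} and Lemma~\ref{lem:quot}. The other assertions are proved in Example~2(a) and~(b).
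\end{proof}

Theorem~\ref{thm:rect} also yields a lower bound on the number of blocks, which takes the place of the left inequality in \eqref{cq}.

\begin{Theorem}\label{thm:blocks}
Every regular system \eqref{pal} satisfies
\[
\delta(Q)<\tfrac13n(n+1)+2n\,t(Q).
\]
\end{Theorem}

\begin{proof}
We may assume that $Q(\lambda)$ is block diagonal with $t=t(Q)$ blocks $Q_i$, each of which is then indecomposable. By Lemma~\ref{lem:quot}, $\EE_{Q_i}$ contains at most two mutually orthogonal nonzero idempotents. Hence $\CC^n=\mathcal{M}_1\oplus\dots\oplus\mathcal{M}_m$ with $m\le2t$, where each $\mathcal{M}_i$ is invariant under the $B_j$ and cannot be split further. Let $P_i\in\EE_Q$ be the corresponding projections, and choose nonzero vectors $v_i\in\mathcal{M}_i$. The left ideal
\[
\mathbb{L}=\{Y\in\EE_Q\;|\;Yv_1=\dots=Yv_m=0\}
\]
has codimension at most $2nt$ in $\EE_Q$.

We claim that $\mathbb{L}$ has no nonzero idempotent. Otherwise it contains a primitive idempotent $P$ of $\EE_Q$. The algebra $P\EE_QP$ is local and $P=\sum_iPP_iP$, so some $PP_iP$ is invertible on the range of $P$. Then $P_i$ maps this range isomorphically onto an invariant direct summand of $\mathcal{M}_i$, hence onto $\mathcal{M}_i$. It follows that $P$ is injective on $\mathcal{M}_i$, contrary to $Pv_i=0$.

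Let $\cH\subseteq\CC^{n\times(n+1)}$ be spanned by $[I\;\,0]$, the $[B_j\;\,0]$ and the $[0\;\,v_i]$. Then $\End(\cH)$ consists of the pairs $(\diag(Y,c),Y)$ with $Y-cI\in\mathbb{L}$. If such a pair is idempotent, then $Y$ or $I-Y$ is an idempotent in $\mathbb{L}$. So $\cH$ is indecomposable, and Theorem~\ref{thm:rect} gives $\dim\mathbb{L}<n(n+1)/3$. Finally, $\delta(Q)\le\dim\EE_Q\le\dim\mathbb{L}+2nt$.
\end{proof}

For $\star=*$, Example~2(d) shows that a term of order $n\,t(Q)$ is necessary.

\section{Examples}\label{example}

All computations in this section are exact. We write $N_m$ for the nilpotent upper Jordan block of order $m$, and $F_m$ for the matrix with ones on the antidiagonal and zeros elsewhere, so that $F_mN_m^j$ is symmetric for all $j\ge0$. Multiplication by $\imath$ turns a $*$-palindromic system into a $*$-anti-palindromic one with the same $\YY_Q$, so for $\star=*$ we only treat $\epsilon=1$.

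\medskip
\textbf{Example 1.}\quad
This example disproves \eqref{cq} and gives equality in \eqref{cyclic}. Let $1\le t\le s$ and $m=m_1+\dots+m_s$ with all $m_j\ge2$, and let $\theta_1,\dots,\theta_s$ be distinct numbers different from $\pm2$. Let $u_j,w_j\in\CC^m$ be the first and the last coordinate vector of the $j$th block, and put
\begin{gather*}
J=\diag(\theta_jI+N_{m_j}),\qquad F=\diag(F_{m_j}),\qquad
E=\sum_{j=t}^{s-1}(u_jw_{j+1}^\top-u_{j+1}w_j^\top),\\
P(\lambda)=(\lambda^2+1)I-\lambda J+(\lambda^2-1)E .
\end{gather*}
If the $u_j$ are moved to the front of the basis, then $J$ is upper triangular and $E$ is strictly upper triangular. Hence $I+E$ is nonsingular, and $\det P(\lambda)=\prod_j(\lambda^2-\theta_j\lambda+1)^{m_j}$ has $2s$ distinct roots.

These eigenvalues have geometric multiplicity one. Indeed, let $\lambda+1/\lambda=\theta_j$ and $P(\lambda)v=0$. Since $w_i^\top E=0$ and $w_i^\top J=\theta_iw_i^\top$, we get $w_i^\top v=0$ for $i\ne j$. So the $j$th block of $Ev$ vanishes, and the $j$th block of $v$ is annihilated by $N_{m_j}$. As $m_j\ge2$, we get $w_j^\top v=0$ as well. Thus $Ev=0$ and $Jv=\theta_jv$, and $v$ is a multiple of $u_j$.

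The matrices that commute with $J$ and $E$ are
\begin{equation}\label{ex1}
Y=\diag(\phi_1(N_{m_1}),\dots,\phi_s(N_{m_s})),\qquad\phi_t(0)=\dots=\phi_s(0),
\end{equation}
where the $\phi_j$ are polynomials. They form a space of dimension $m-s+t$, and the largest number of distinct eigenvalues among them is $t$.

For $\star=\top$ take $Q=FP$. It is $\top$-palindromic, because $F$ and $FJ$ are symmetric and $FE$ is skew-symmetric. The space $\YY_Q$ consists of all matrices \eqref{ex1}, since they satisfy $Y^\top F=FY$. So $n=m$, $r=2s$, $t(Q)=t$ and $\delta(Q)=t+n-r/2$.

For $\star=*$ choose the $\theta_j$ in the open upper half plane, and take
\[
Q(\lambda)=\begin{bmatrix}0&\lambda^2P(1/\bar\lambda)^*\\P(\lambda)&0\end{bmatrix}.
\]
The spectra of $J$ and $J^*$ are disjoint. Hence all eigenvalues of $Q(\lambda)$ have geometric multiplicity one, and $\YY_Q$ consists of the matrices $\diag(Y,Y^*)$ with $Y$ as in \eqref{ex1}. So $n=2m$, $r=4s$, $t(Q)=t$ and $\delta(Q)=2t+n-r/2$.

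In particular, $s=t=1$ and $\theta_1=3$ give the $\top$-palindromic system
\[
Q(\lambda)=(\lambda^2-3\lambda+1)F_n-\lambda F_nN_n,\qquad t(Q)=1,\quad\delta(Q)=n,
\]
which violates \eqref{cq} for every $n\ge3$. Long Jordan chains are not needed: for $\star=\top$, $t=1$ and $m_1=\dots=m_s=2$, all Jordan blocks have order two and $\delta(Q)=n/2+1$.

\medskip
\textbf{Example 2.}\quad
Here $\star=*$. We use a congruence version of the standard passage from spaces of linear maps to modules over an algebra with radical square zero \cite[Chapter~X]{ARS}. Let $H_1,\dots,H_p$ be Hermitian matrices of order $m$ without a common null vector, and let $\YY$ be the real space of all $Y$ for which every $H_jY$ is Hermitian. For $s\ge0$, define the {\em $s$-extension} of this family by
\[
\widehat H_0=\begin{bmatrix}0&0&I_m\\0&I_s&0\\I_m&0&0\end{bmatrix},\qquad
\widehat H_j=\diag(0_m,0_s,H_j),\quad j=1,\dots,p .
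\]
The conditions for $j\ge1$ force the last block row of a matrix in the corresponding space $\widehat\YY$ to be $[0\;\,0\;\,Y]$ with $Y\in\YY$. The condition for $j=0$ then shows that $\widehat\YY$ consists of the matrices
\begin{equation}\label{ex2}
\begin{bmatrix}Y^*&R^*&G\\0&D&R\\0&0&Y\end{bmatrix},\qquad
Y\in\YY,\quad G=G^*,\quad D=D^*,\quad R\in\CC^{s\times m}.
\end{equation}
Thus $\dim_{\mathbb{R}}\widehat\YY=\dim_{\mathbb{R}}\YY+(m+s)^2$. For $d\ge p$, we pad the family with zero matrices and set
\begin{equation}\label{cayley}
Q(\lambda)=\sum_{j=0}^d(1+\lambda)^{d-j}(\imath-\imath\lambda)^j\widehat H_j .
\end{equation}
The scalar polynomials in \eqref{cayley} are $*$-palindromic and linearly independent, so $Q(\lambda)$ is $*$-palindromic and $\YY_Q=\widehat\YY$. It is regular, because $C_d^*=Q(0)=\sum_j\imath^j\widehat H_j$ and $\widehat H_0^{-1}\widehat H_j$ is strictly upper triangular for $j\ge1$. In each case below, $t(Q)$ is read off from \eqref{ex2} and Lemma~\ref{lem:blocks}.

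\smallskip
(a) Start from
\[
H_1=\begin{bmatrix}0&0&1\\0&0&0\\1&0&0\end{bmatrix},\qquad
H_2=\begin{bmatrix}0&0&0\\0&0&1\\0&1&0\end{bmatrix}.
\]
Then $\YY$ has real dimension $4$ and consists of the matrices
\[
\begin{bmatrix}\mu&0&c_1\\0&\mu&c_2\\0&0&\bar\mu\end{bmatrix},\qquad\mu\in\CC,\quad c_1,c_2\in\mathbb{R}.
\]
After $j\ge1$ successive $0$-extensions we have $j+2$ matrices of order $n=3\cdot2^j$, and every matrix \eqref{ex2} still has spectrum $\{\mu,\bar\mu\}$. So for $d\ge j+1$ the system \eqref{cayley} is indecomposable, and
\[
\delta(Q)=4+9(1+4+\dots+4^{j-1})=n^2/3+1 .
\]
For $j=1$ and $d=2$ this is a quadratic system of order $6$ with $\delta(Q)=13$.

\smallskip
(b) Start from $m=1$ and $H_1=1$. We maintain the property that each $Y\in\YY$ has a single eigenvalue $\mu$, which is real, and has last row $[0\;\cdots\;0\;\,\mu]$. To pass to order $2m$, take the $0$-extension, which adds $m^2$ to the dimension. To pass to order $2m+1$, take the $1$-extension and adjoin the matrix $e_{m+1}e_{2m+1}^\top+e_{2m+1}e_{m+1}^\top$, where the $e_i$ are the coordinate vectors. Premultiplying it by $\widehat H_0^{-1}$ again gives a strictly upper triangular matrix, so \eqref{cayley} remains regular. In \eqref{ex2} the adjoined matrix imposes $D=\mu$ and $R=[0\;\cdots\;0\;\,c]$ with $c$ real, so this step adds $m^2+1$ to the dimension. Both steps preserve the stated property.

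Every order $n\ge2$ is reached in $\lfloor\log_2n\rfloor$ steps, with at most $2\lfloor\log_2n\rfloor+1$ matrices. Since $m^2+m(m-4)/3\ge n(n-4)/3$ for $n=2m$ and for $n=2m+1$, induction gives an indecomposable system with $\delta(Q)\ge n(n-4)/3$. For $n=2^j$ the dimension is $(n^2+2)/3=\lceil n^2/3\rceil$. No element of $\YY_Q$ has a nonreal eigenvalue, so $\EE_Q/\NN_Q=\CC$ by the proof of Lemma~\ref{lem:quot}. Hence the matrices $B_j$ attain the bound in Theorem~\ref{thm:comm}.

\smallskip
(c) Fix $d\ge2$ and start from $H_1=F_m$ and $H_2=F_mN_m$, for which $\YY$ consists of the real polynomials in $N_m$. After $d-1$ successive $0$-extensions we obtain an indecomposable system of degree $d$ and order $n=2^{d-1}m$, with
\[
\delta(Q)=\tfrac13\bigl(1-4^{1-d}\bigr)n^2+2^{1-d}n .
\]

\smallskip
(d) Take the family in (b) of order $m=2^j$ and form its $s$-extension. Then $n=2m+s$, $t(Q)=s+1$ and $\delta(Q)=(n^2+ns+s^2+2)/3$.

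\smallskip
The $0$-extension also carries Theorem~\ref{thm:main} over to the joint block diagonalization problem. Suppose that Hermitian matrices $H_1,\dots,H_p$ of order $m\ge2$ cannot be jointly block diagonalized by a congruence. Then they have no common null vector, and the system \eqref{cayley} with $s=0$ is indecomposable. Hence $\dim_{\mathbb{R}}\YY+m^2\le\lceil4m^2/3\rceil+1$. So the space $\YY$, which is the center of the family in the sense of \cite{FHH}, has real dimension at most $\lceil m^2/3\rceil+1$.

\medskip
\textbf{Example 3.}\quad
We finish with quadratic systems of higher geometric multiplicity. Let $n=\gamma s$ with $s\ge2$, put $J=N_s\otimes I_\gamma$ and $E=N_s^{s-1}\otimes N_\gamma$, and consider the regular $*$-palindromic system
\[
Q(\lambda)=(F_s\otimes F_\gamma)\bigl((\lambda^2-3\lambda+1)I+\lambda J+\imath(\lambda^2-1)E\bigr).
\]
Its eigenvalues are the two roots of $\lambda^2-3\lambda+1$. At each of them the second factor is $J$ times a nonsingular matrix, so the geometric multiplicity is $\gamma$. The algebra $\EE_Q$ is the commutant of $J$ and $E$. It consists of the matrices $\sum_{j<s}N_s^j\otimes Y_j$ in which $Y_0$ is a polynomial in $N_\gamma$, and each of these has a single eigenvalue. Hence
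\[
t(Q)=1,\qquad\delta(Q)=\gamma n-\gamma^2+\gamma .
\]
For $s=2$ this is $n^2/4+n/2$.

Quadratic growth also occurs for $\star=\top$. Let $\Sigma=F_m\diag(1,-1,1,\dots)$. One of $\Sigma$ and $\Sigma N_m$ is symmetric and the other is skew-symmetric. Name them so that $H_1^\top=\epsilon H_1$ and $H_2^\top=-\epsilon H_2$, and put
\[
Q(\lambda)=\begin{bmatrix}0&(\lambda^2+1)I_m\\\epsilon(\lambda^2+1)I_m&\lambda H_1+(\lambda^2-1)H_2\end{bmatrix}.
\]
This is a regular system of order $n=2m$. As in Example~2, $\YY_Q$ consists of the matrices $\bsmat Y^\top&G\\0&Y\esmat$ with $G^\top=\epsilon G$ and $Y^\top H_j=H_jY$ for $j=1,2$. Such a $Y$ commutes with $N_m$, and so has a single eigenvalue. Thus $t(Q)=1$ and $\delta(Q)>n(n+2\epsilon)/8$.

\section{Conclusion}\label{conclusion}

We have studied how many independent solutions the IEP with entire eigenpairs can have when a regular palindromic system admits no joint block diagonalization. For simple eigenvalues there are at most two. For eigenvalues of geometric multiplicity one there can be $n$, and no more. In general there are at most $\lceil n^2/3\rceil+1$, and for $\star=*$ this number is attained for infinitely many $n$ by systems of degree $O(\log n)$. The best constant in front of $n^2$ for quadratic systems remains open. Our results place it between $1/4$ and $1/3$ for $\star=*$, and between $1/8$ and $1/3$ for $\star=\top$.

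\begin{thebibliography}{99}

\bibitem{ARS}
M.~Auslander, I.~Reiten, and S.~O. Smal{\o}.
{\em Representation Theory of Artin Algebras}.
Cambridge University Press, 1995.

\bibitem{CaiLiu}
Y.~Cai and C.~Liu.
An algebraic approach to non-orthogonal general joint block diagonalization.
arXiv:1607.00716, 2016.

\bibitem{CaiQian}
Y.~Cai and J.~Qian.
On some inverse eigenvalue problems of quadratic palindromic systems.
arXiv:1606.03840, 2016.

\bibitem{CaiShiXu}
Y.~Cai, D.~Shi, and S.~Xu.
A matrix polynomial spectral approach for general joint block diagonalization.
{\em SIAM J. Matrix Anal. Appl.}, 36:839--863, 2015.

\bibitem{CaiXu}
Y.~Cai and S.~Xu.
On a quadratic inverse eigenvalue problem.
{\em Inverse Problems}, 25:085004, 2009.

\bibitem{FHH}
L.~Fang, H.-L. Huang, and J.~Huang.
Simultaneous block diagonalization of a set of symmetric matrices via congruence.
arXiv:2503.01166, 2025.

\bibitem{GLR}
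I.~Gohberg, P.~Lancaster, and L.~Rodman.
{\em Matrix Polynomials}.
Academic Press, 1982.

\bibitem{HZ}
A.~Holtrup and J.~Zuiddam.
Concise tensors with maximal symmetries.
arXiv:2609.17280, 2026.

\bibitem{MMMM}
D.~S. Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann.
Structured polynomial eigenvalue problems: good vibrations from good linearizations.
{\em SIAM J. Matrix Anal. Appl.}, 28:1029--1051, 2006.

\bibitem{QSS}
H.-G. Quebbemann, W.~Scharlau, and M.~Schulte.
Quadratic and Hermitian forms in additive and abelian categories.
{\em J. Algebra}, 59:264--289, 1979.

\bibitem{Schur}
I.~Schur.
Zur Theorie der vertauschbaren Matrizen.
{\em J. Reine Angew. Math.}, 130:66--76, 1905.

\bibitem{Serg}
V.~V. Sergeichuk.
Canonical matrices for linear matrix problems.
{\em Linear Algebra Appl.}, 317:53--102, 2000.

\bibitem{Smalo}
S.~O. Smal{\o}.
A limit on the Loewy length of the endomorphism ring of a module of finite length.
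{\em Proc. Amer. Math. Soc.}, 81:164--166, 1981.

\bibitem{Wilson}
J.~B. Wilson.
Decomposing $p$-groups via Jordan algebras.
{\em J. Algebra}, 322:2642--2679, 2009.

\bibitem{ZWM}
K.~Zhao, X.~Wang, and X.~Ma.
A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over.
arXiv:2605.00328, 2026.

\end{thebibliography}

\end{document}
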